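# The cost of magnetic decoupling in global observers for velocity-aided attitude estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global observer of Martin, Sarras, Hua and Hamel uses nine states to estimate the six degrees of freedom of attitude and velocity. We ask what the three extra states pay for. We consider smooth time-invariant observers without direct feedthrough, whose state converges exponentially from every initial value to a smooth function of the true state, and is ultimately bounded under bounded measurements. Under any known bound on the speed, the least order is six. It is seven if the estimates of roll, pitch and velocity must converge whatever the magnetometer reads. It is nine if they must come from a subsystem that does not use the magnetometer. This last bound exceeds what embedding arguments give; it is proved by vibrating the body and computing an Euler number. Without a speed bound, nine states are necessary even when decoupling is required only as an input–output property.

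## 1 Introduction

Magnetometers are easily disturbed, and a vehicle cannot be stabilized with wrong roll and pitch angles. Attitude observers are therefore often designed so that the magnetometer acts on the heading alone. For inertial sensors aided by a body-axes velocity sensor, this decoupling was obtained locally in [3] and globally in [8]. Those observers evolve on $\mathbb R^3\times\mathrm{SO}(3)$, whose topology prevents global convergence [2].

Martin, Sarras, Hua and Hamel [13] obtained both decoupling and global exponential convergence with an observer on $\mathbb R^9$. Later, Benallegue et al. [1] designed global magnetometer-free estimators of the vertical: one has three states and direct feedthrough of the velocity measurement, and the others have six states or more. Liu and Shen [12] developed the use of larger linear state spaces for a class of systems on groups. We know of no lower bound on the order that takes decoupling into account.

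It is natural to regard the three extra states of [13] as the price of global convergence. We show that, under a known speed bound, they are entirely the price of decoupling. For the observers defined in Section 2 (smooth, time-invariant, without feedthrough, exponentially convergent from every initial state, ultimately bounded), the exact orders are as follows.

| Requirement on the estimates of roll, pitch and velocity | Least order |
|---|---|
| convergence with perfect measurements | 6 |
| convergence whatever the magnetometer reads | 7 |
| computation by a subsystem that does not use the magnetometer | 9 |

The key fact is that a magnetometer-free observer of this kind needs six states to estimate roll and pitch alone. This does not follow from embedding considerations, such as those used for parametrizing rotations [14, 16], because velocity and vertical together embed in $\mathbb R^5$. The obstruction is dynamical: fast vibrations turn any observer into a family of vector fields that is *affine* in the gravity vector, and in dimension five such a family cannot have the required equilibria. Convexification by fast switching is classical, and topological invariants of vector fields have long been used to obstruct stabilization [5, 10]. The argument combines these two ideas.

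Section 2 describes the model and the class of observers. Section 3 constructs observers with six and seven states. Section 4 proves the lower bounds, including an input–output version of the bound nine when no speed bound is given.

## 2 The design model

We use the model of [13]. Let $v$, $\gamma$ and $\beta$ be the velocity, the gravity vector and the normalized magnetic field, and let $\omega$ and $a$ be the angular velocity and the specific acceleration, all in body axes. Then

$$\dot v=v\times\omega+\gamma+a,\qquad \dot\gamma=\gamma\times\omega,\qquad \dot\beta=\beta\times\omega. \tag{1}$$

The state $x=(v,\gamma,\beta)$ belongs to the six-dimensional manifold

$$X:=\{\,|v|\le\bar v,\ |\gamma|=g,\ |\beta|=1,\ \langle\gamma,\beta\rangle=c\,\}\subset\mathbb R^9 .$$

The constants $g$, $c$ and $\bar v\in(0,\infty]$ are known, and $\kappa:=\sqrt{g^2-c^2}>0$. The pair $(\gamma,\beta)$ determines the orientation, so $X_0:=X\cap\{v=0\}$ is diffeomorphic to $\mathrm{SO}(3)$. The vector $\gamma$ encodes roll and pitch. The states with a given $(v,\gamma)$ form a *heading circle*.

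A *signal* is a bounded piecewise continuous function $y=(\omega_m,a_m,v_m,\beta_m)$ of $t\ge0$, with $|\beta_m|=1$. A *motion* is a solution of (1) in $X$ such that $(\omega,a,v,\beta)$ is a signal, called its *perfect measurement*.

An **observer of order $n$** is a system

$$\dot z=f(z,y),\qquad (\hat v,\hat\gamma,\hat\beta)=h(z)\in\mathbb R^9,\qquad z\in\mathbb R^n, \tag{2}$$

where $f$ and $h$ are smooth and the following two properties hold.

**(O1) Convergence.** There is a smooth map $T:X\to\mathbb R^n$ with $h\circ T=\mathrm{id}$. For every $\rho$ there are $C,\lambda>0$ such that

$$|z(t)-T(x(t))|\le Ce^{-\lambda t}\,|z(0)-T(x(0))|$$

whenever $y$ is the perfect measurement of a motion $x$, $\sup|y|\le\rho$ and $|z(0)|\le\rho$.

**(O2) Ultimate boundedness.** For every signal, perfect or not, the solutions exist for all $t\ge0$. For every $\rho$ there is a bound $b$ with this property: for each $z(0)$ there is $t_0$ such that $|z(t)|\le b$ for all $t\ge t_0$ and all signals bounded by $\rho$.

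The map $T$ plays the same role as in Luenberger's theory [11]. Since $h$ does not depend on $y$, every measurement is filtered before it reaches the estimates, as in [3, 8, 13]. This restriction matters: if raw measurements may be passed to the output, three states suffice [1].

We distinguish two kinds of protection from magnetic disturbances.

- An observer is **immune** if for every $\rho$ there are $C,\lambda>0$ such that $|\hat v-v|+|\hat\gamma-\gamma|\le Ce^{-\lambda t}$ along every motion, whenever $\omega_m,a_m,v_m$ are perfect, $\beta_m$ is arbitrary, $\sup|y|\le\rho$ and $|z(0)|\le\rho$.
- It is **decoupled** if, after a diffeomorphism of $\mathbb R^n$, its state splits as $z=(z_1,z_2)$ with

$$\dot z_1=f_1(z_1,\omega_m,a_m,v_m),\qquad(\hat v,\hat\gamma)=h_1(z_1). \tag{3}$$

A decoupled observer is immune. In an immune observer, the magnetometer may still affect the transient of $(\hat v,\hat\gamma)$.

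With scalar gains $k,l,m>0$, the observer of [13] is

$$\begin{aligned}
\dot{\hat v}&=\hat v\times\omega_m+a_m+\hat\gamma-(k+l)(\hat v-v_m),\\
\dot{\hat\gamma}&=\hat\gamma\times\omega_m-kl(\hat v-v_m),\\
\dot{\hat\beta}&=\hat\beta\times\omega_m-m(\hat\beta-\beta_m).
\end{aligned}\tag{4}$$

With perfect measurements, $|\hat\beta-\beta|$ decays at rate $m$, and the other two errors obey

$$\dot e_1=e_1\times\omega+e_2-(k+l)e_1,\qquad \dot e_2=e_2\times\omega-kl\,e_1. \tag{5}$$

The matrix $A=\begin{pmatrix}-k-l&1\\-kl&0\end{pmatrix}$ is Hurwitz. Let $\Lambda>0$ solve $A^T\Lambda+\Lambda A=-I$. For every $\omega$,

$$V:=\sum_{i,j}\Lambda_{ij}\langle e_i,e_j\rangle\quad\text{satisfies}\quad \dot V=-|e_1|^2-|e_2|^2 . \tag{6}$$

This gives (O1), with $T$ the inclusion. The state of (4) obeys the same stable equations with a bounded forcing, which gives (O2). Hence (4) is a decoupled observer of order nine, for every $\bar v$.

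## 3 The observers and their analysis

In both constructions, $\bar v$ is finite.

### 3.1 An observer with six states

Two independent vectors determine an orientation and three further numbers: their lengths and their inner product. We store the velocity in these three numbers.

Let $k,l>0$ and $r>\bar v$. The state is $z=(p,q)\in\mathbb R^3\times\mathbb R^3$, with dynamics

$$\dot p=p\times\omega_m+\frac{u_v}{r},\qquad
\dot q=q\times\omega_m+\frac{u_\gamma}{\kappa}+\frac{\beta_m\times u_v}{r}, \tag{7}$$

where

$$\begin{aligned}
\tilde v&:=r(p-\beta_m), & u_v&:=a_m+\tilde\gamma-(k+l)(\tilde v-v_m),\\
\tilde\gamma&:=c\beta_m+\kappa(q-\beta_m\times p), & u_\gamma&:=-kl(\tilde v-v_m).
\end{aligned}$$

**Theorem 1.** *Let $\bar v<\infty$ and $k,l>0$. For every sufficiently large $r$ there is a smooth output map $h$ making (7) an observer of order six. The constants in (O1) do not depend on $\rho$, and $h$ is globally Lipschitz.*

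**Proof.** Set

$$T(x):=\Big(\beta+\frac vr,\ \frac{\gamma-c\beta}{\kappa}+\frac{\beta\times v}{r}\Big).$$

*Convergence.* With perfect measurements, the Jacobi identity gives

$$\tfrac{d}{dt}(\beta\times p)=(\beta\times p)\times\omega+\beta\times u_v/r.$$

Hence $\dot{\tilde v}=\tilde v\times\omega+u_v$ and $\dot{\tilde\gamma}=\tilde\gamma\times\omega+u_\gamma$, so $(e_1,e_2):=(\tilde v-v,\tilde\gamma-\gamma)$ solves (5). Moreover,

$$z-T(x)=\big(e_1/r,\ e_2/\kappa+\beta\times e_1/r\big).$$

The norms of $z-T(x)$ and $(e_1,e_2)$ are thus uniformly equivalent, and (6) gives the estimate in (O1).

*Boundedness.* For an arbitrary signal, the pair $(rp,\kappa q)$ solves (5), with $\omega_m$ in place of $\omega$, up to two additional terms. One is a forcing bounded in terms of $\sup|y|$. The other is linear in $(rp,\kappa q)$, with norm $O(1/r)$ uniformly in $y$. For large $r$, $V$ remains a strict Lyapunov function of the linear part, and (O2) follows.

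*Output map.* Let $Q$ be the rotation matrix whose first two columns are $\beta$ and $(\gamma-c\beta)/\kappa$. Put $w:=Q^Tv/r$, so that $|w|<1$. If $(p,q)=T(x)$, then $p=Qp_0$ and $q=Qq_0$, where

$$p_0=(1+w_1,\ w_2,\ w_3)^T,\qquad q_0=(0,\ 1-w_3,\ w_2)^T .$$

Since $1+w_1$ and $1-w_3$ are positive, $p_0$ and $q_0$ are independent, and

$$w_2=\langle p,q\rangle,\qquad w_3=1-\sqrt{|q|^2-w_2^2},\qquad w_1=\sqrt{|p|^2-w_2^2-w_3^2}-1,$$

$$Q=\begin{pmatrix}p&q&p\times q\end{pmatrix}\begin{pmatrix}p_0&q_0&p_0\times q_0\end{pmatrix}^{-1}.$$

These formulas recover $w$ and $Q$, hence $x$, and they are smooth near the compact set $T(X)$. Multiplying the recovered $x$ by a compactly supported cutoff equal to one near $T(X)$ defines $h$. ∎

The internal error system is exactly (5), so its poles $-k$ and $-l$ (in Earth axes) are free. On the other hand, a magnetometer error enters $\tilde v$ multiplied by $r$. The next observer removes this sensitivity with one more state.

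### 3.2 An immune observer with seven states

The bundle $TS^2\oplus TS^2$ is trivial. Indeed, its clutching loop is a product of two double turns, and $\pi_1(\mathrm{SO}(4))=\mathbb Z/2$; see [15, §18]. Evaluate an isometric trivialization at $\xi/|\xi|$ and cut it off near $\xi=0$. This gives smooth maps $J_1,J_2:\mathbb R^3\to\mathbb R^{4\times3}$ such that

$$J_1^TJ_1=J_2^TJ_2=I-\frac{\xi\xi^T}{|\xi|^2},\qquad J_1^TJ_2=0\qquad\text{for }|\xi|>g/4 . \tag{8}$$

We store part of the velocity in the plane $\operatorname{im}J_1$ and the heading in the plane $\operatorname{im}J_2$. Define

$$P(\xi):=J_1J_1^T,\qquad \sigma(\xi,v,\beta):=J_1(\xi)v+J_2(\xi)\big((\xi+lv)\times\beta\big).$$

The state is $z=(\xi,\zeta)\in\mathbb R^3\times\mathbb R^4$. With $\tilde\gamma:=\xi+lv_m$, the dynamics are

$$\begin{aligned}
\dot\xi&=\xi\times\omega_m-l(\tilde\gamma+a_m),\\
\dot\zeta&=d\sigma\cdot\nu+(\dot PP-P\dot P-kI)(\zeta-\sigma).
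\end{aligned}\tag{9}$$

Here $\sigma$ and $d\sigma$ are evaluated at $(\xi,v_m,\beta_m)$, and

$$\nu:=\big(\dot\xi,\ v_m\times\omega_m+\tilde\gamma+a_m,\ \beta_m\times\omega_m\big),\qquad \dot P:=dP(\xi)\,\dot\xi .$$

In these expressions $\dot\xi$ stands for the first right-hand side of (9), so no measurement is differentiated. The equation for $\xi$ is, up to scaling, the three-state estimator of [1]. The skew-symmetric matrix $\dot PP-P\dot P$ is Kato's generator for transporting a moving subspace [9].

**Theorem 2.** *Let $\bar v<\infty$, $k>0$ and $0<l\le g/(2\bar v)$. There is a smooth output map $h$ making (9) an immune observer of order seven.*

**Proof.** Set $T(x):=\big(\gamma-lv,\ \sigma(\gamma-lv,v,\beta)\big)$.

*Boundedness.* The first equation reads $\dot\xi=(\text{skew}-lI)\xi$ plus a continuous function of $y$. The second reads $\dot\zeta=(\text{skew}-kI)\zeta$ plus a continuous function of $(\xi,y)$. This gives (O2). It also bounds $z(t)$ for all $t\ge0$ in terms of $|z(0)|$ and $\sup|y|$.

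*Convergence.* Suppose $\omega_m,a_m,v_m$ are perfect. The error $\delta:=\xi-(\gamma-lv)=\tilde\gamma-\gamma$ satisfies $\dot\delta=\delta\times\omega-l\delta$, and the second component of $\nu$ is $\dot v+\delta$. If $\beta_m$ is also perfect, then

$$\tfrac{d}{dt}(\zeta-\sigma)=(\dot PP-P\dot P-kI)(\zeta-\sigma)+\partial_v\sigma\cdot\delta .$$

On bounded sets, $\partial_v\sigma$ is bounded and $|z-T(x)|$ is equivalent to $|\delta|+|\zeta-\sigma|$. The estimate in (O1) follows.

*Output map.* Put $v_\perp:=J_1^T\zeta$ and $s:=J_2^T\zeta$. On $T(X)$ we have $|\xi|\ge g/2$ and $\langle\xi,\gamma\rangle\ge g^2/2$. There, by (8), $v_\perp$ and $s$ are the components of $v$ and $\gamma\times\beta$ orthogonal to $\xi$. Since $\gamma=\xi+lv$,

$$\gamma=lv_\perp+\sqrt{g^2-l^2|v_\perp|^2}\,\frac{\xi}{|\xi|},\qquad v=\frac{\gamma-\xi}{l},$$

$$\gamma\times\beta=s-\frac{\langle s,\gamma\rangle}{\langle\xi,\gamma\rangle}\,\xi,\qquad \beta=\frac{c\gamma+(\gamma\times\beta)\times\gamma}{g^2}.$$

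These formulas are smooth near $T(X)$, and we extend them by cutoffs. For $(\hat v,\hat\gamma)$ we use a cutoff depending on $(\xi,v_\perp)$ only. Then $(\hat v,\hat\gamma)$ is a Lipschitz function of $(\xi,v_\perp)$.

*Immunity.* Let $\beta_m$ be arbitrary. The error $\delta$ still decays, so $|\xi|>g/4$ after a time depending only on $\rho$. From then on, $P$ is an orthogonal projector, and

$$P\sigma=J_1v,\qquad P\dot PP=0,\qquad \dot P-P\dot P=\dot PP .$$

The first identity holds for all $v$ and $\beta$. Differentiating it in the direction $\nu$ gives

$$\dot P\sigma+P\,d\sigma\cdot\nu=\tfrac{d}{dt}(J_1v)+J_1\delta .$$

Therefore $\eta:=P\zeta-J_1v=P(\zeta-\sigma)$ satisfies

$$\dot\eta=(\dot P-P\dot P)(\zeta-\sigma)-k\eta+J_1\delta=\dot P\eta-k\eta+J_1\delta .$$

As $\eta=P\eta$, we have $\langle\eta,\dot P\eta\rangle=0$, so $\eta$ decays exponentially. Finally, $v_\perp=J_1^TJ_1v+J_1^T\eta$. Hence $(\xi,v_\perp)$ approaches its value at $T(x(t))$ exponentially, with constants depending only on $\rho$. ∎

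**Remark.** When $\bar v=\infty$, eight states suffice for an observer. Use (9) with any $k,l>0$, with $\zeta\in\mathbb R^5$, $P:=0$ and

$$\sigma:=\big(\tilde\gamma_1,\ \tilde\gamma_2,\ (2g+\tilde\gamma_3)\beta\big),\qquad\tilde\gamma=\xi+lv.$$

The proofs of boundedness and convergence are unchanged. On $T(X)$, the vector $\zeta$ is a five-dimensional representation of the orientation, of the kind discussed in [14, 16]. It determines $(\gamma,\beta)$ smoothly, and then $v=(\gamma-\xi)/l$.

## 4 Lower bounds on the order

### 4.1 Steady motions

Every $x=(v,\gamma,\beta)\in X$ is a constant motion, with measurement $y_x:=(0,-\gamma,v,\beta)$. Let $\phi^x_t$, $t\ge0$, be the flow of $f(\cdot,y_x)$. Each $\phi_t^x$ is a diffeomorphism onto its image. By (O1),

$$\phi^x_t\to T(x)\quad\text{as }t\to\infty,\text{ uniformly on compact sets.} \tag{10}$$

**Proposition 3.** *For every $\bar v\in(0,\infty]$, an observer has order at least six, and an immune observer has order at least seven.*

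**Proof.** Since $h\circ T=\mathrm{id}$, the map $T$ is an embedding, so $n\ge6$.

Suppose the observer is immune and $n=6$. Let $\mathcal C$ be the image under $T$ of the heading circle over some $(0,\gamma)$. Let $\mathcal L\subset\mathbb R^6$ be the set where $(\hat v,\hat\gamma)=(0,\gamma)$. The image under $T$ of $X\cap\{|v|<\bar v\}$ is open, and it meets $\mathcal L$ exactly in the compact set $\mathcal C$. Thus $\mathcal C$ is a connected component of $\mathcal L$.

Take $x,x'$ on this heading circle. Keep the body at $x$, start from $z(0)=T(x)$, and switch the signal from $y_x$ to $y_{x'}$ at time $s$. Only the magnetometer is wrong, and $z(s+t)=\phi_t^{x'}(T(x))$. By immunity, the error in $(\hat v,\hat\gamma)$ at this point is at most $Ce^{-\lambda s}$. Since $s$ is arbitrary, $\phi^{x'}_t(\mathcal C)\subset\mathcal L$ for all $t\ge0$.

Hence $\phi^{x'}_t$ maps $\mathcal C$ into itself. This circle map is homotopic to the identity, so it is onto, contradicting (10). ∎

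### 4.2 Roll and pitch need six states

A *tilt observer* is a smooth system

$$\dot z=f(z,\omega_m,a_m,v_m),\qquad\hat\gamma=h(z),\qquad z\in\mathbb R^n,$$

satisfying (O1) and (O2), with $h\circ T=\mathrm{id}$ replaced by $h(T(x))=\gamma$. It need not estimate the velocity. By (10), $T$ does not depend on $\beta$, and we write $T(v,\gamma)$.

The map $(v,\gamma)\mapsto(v_1,v_2,e^{v_3}\gamma)$ is an embedding into $\mathbb R^5$. For finite $\bar v$ it has a smooth left inverse defined on all of $\mathbb R^5$. So five states can hold the information, but no convergent dynamics can be put on them.

**Theorem 4.** *For every $\bar v\in(0,\infty]$, a tilt observer has order at least six.*

**Proof.** Let $\mathcal B\subset\mathbb R^3$ be the closed ball of radius $g$ about the origin, and $\mathcal S$ its boundary.

*Step 1: vibrations.* Let $a_1,\dots,a_4$ be the vertices of a regular tetrahedron centred at the origin, with $|a_i|=3g$. Then $\sum a_i=0$ and $\sum a_ia_i^T=12g^2I$. For $\gamma\in\mathcal B$, the weights

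$$\mu_i(\gamma):=\frac14\Big(1-\frac{\langle a_i,\gamma\rangle}{3g^2}\Big)$$

are nonnegative, sum to one, and satisfy $\sum\mu_i(\gamma)a_i=-\gamma$. Define

$$F(z,\gamma):=\sum_i\mu_i(\gamma)f(z,0,a_i,0)=F_0(z)+Y(z)\gamma , \tag{11}$$

where $Y(z)$ is an $n\times3$ matrix.

Let $a^\epsilon$ be the $\epsilon$-periodic function that takes the values $a_i$ in turn, for durations $\epsilon\mu_i(\gamma)$. Put $v^\epsilon(t):=\int_0^t(a^\epsilon+\gamma)$. This function is $\epsilon$-periodic, and $|v^\epsilon|\le4g\epsilon$.

Feed the observer with $(0,a^\epsilon,v^\epsilon)$. Over one period its state moves by $\epsilon F(z,\gamma)+O(\epsilon^2)$, uniformly on compact sets. The usual convergence estimate for Euler's method then applies. As $\epsilon\to0$, the solution $z^\epsilon$ tends to the solution of $\dot z=F(z,\gamma)$ with the same initial value, uniformly on compact time intervals where the latter exists.

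*Step 2: the zeros of $F$.* Let $Z:=\{(z,\gamma)\in\mathbb R^n\times\mathcal B:F(z,\gamma)=0\}$. The signals of Step 1 with $\epsilon\le1$ have a common bound; let $b$ be given by (O2). If $(z_0,\gamma)\in Z$ and $z^\epsilon(0)=z_0$, then $z^\epsilon(t_0)\to z_0$, so $|z_0|\le b$. Thus $Z$ is compact.

For $\gamma\in\mathcal S$ and small $\epsilon$, these signals are the perfect measurements of a motion. Put $\tau(\gamma):=T(0,\gamma)$. Passing to the limit in (O1) shows that $\tau(\gamma)$ is an exponentially stable equilibrium of $F(\cdot,\gamma)$ attracting every solution. Consequently:

$$\text{for }\gamma\in\mathcal S,\ \ \tau(\gamma)\text{ is the only zero of }F(\cdot,\gamma),\text{ and }\partial_zF\text{ is invertible there.} \tag{12}$$

Since $h(\tau(\gamma))=\gamma$, the map $\tau$ is an embedding of $\mathcal S$.

*Step 3: $Y(z)$ is injective whenever $(z,\gamma)\in Z$.* Suppose $Y(z)u=0$ with $u\ne0$. By (11), $F(z,\cdot)$ vanishes on the whole line $\gamma+\mathbb Ru$.

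If this line meets $\mathcal S$ in two points $\gamma_\pm$, then (12) gives $\tau(\gamma_+)=z=\tau(\gamma_-)$, which is impossible. Otherwise the line is tangent to $\mathcal S$ at $\gamma$, and $z=\tau(\gamma)$. Differentiating $F(\tau(\gamma),\gamma)=0$ along $u$ then gives $\partial_zF\,d\tau\,u=0$. This is impossible too, because $\partial_zF$ and $d\tau$ are injective.

*Step 4: the complement of $\operatorname{im}Y$ along $\tau$.* By (O1), $z(0)=T(x(0))$ implies $z(t)=T(x(t))$ for all $t$. Apply this to a motion that starts from rest with $\omega=0$ and has $a=a_i$ for a short time. For $\gamma\in\mathcal S$ we get

$$f(\tau(\gamma),0,a_i,0)=\partial_vT(0,\gamma)\,(a_i+\gamma).$$

Hence $F(\tau(\gamma),\gamma')=\partial_vT(0,\gamma)(\gamma-\gamma')$ for all $\gamma'$, and so $Y(\tau(\gamma))=-\partial_vT(0,\gamma)$.

Differentiating $h(T(v,\gamma))=\gamma$ shows that, at $\tau(\gamma)$, $dh$ vanishes on $\operatorname{im}Y$ and is injective on $\operatorname{im}d\tau$. These two spaces have dimensions three and two and intersect trivially, so $n\ge5$.

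Suppose $n=5$. Over the open set $\Omega\subset\mathbb R^5$ where $Y$ is injective, consider the plane bundle $E_z:=\mathbb R^5/\operatorname{im}Y(z)$. It is oriented by the orientation of $\mathbb R^5$ and the three columns of $Y$. We have just shown that $d\tau$ induces an isomorphism $T\mathcal S\cong\tau^*E$. Thus $\tau^*E$ has Euler number $\pm2$; see [4, §11].

*Step 5: the contradiction.* Let $D\subset\mathbb R^5$ be the closed ball of radius $b+1$. By Sard's theorem, $F$ has arbitrarily small regular values $\theta$. For such a value, put

$$W:=\{(z,\gamma)\in D\times\mathcal B:\ F(z,\gamma)=\theta\}.$$

By compactness, $W$ lies in any prescribed neighbourhood of $Z$ when $\theta$ is small enough. By Steps 2 and 3, we may thus assume that $z\in\Omega\cap\operatorname{int}D$ on $W$.

By (12) and the implicit function theorem, the part of $W$ over $\mathcal S$ is the graph of a smooth map $\tau_\theta$ close to $\tau$, and $\partial_zF$ is invertible on this graph. Hence $W$ is a compact three-manifold whose boundary is the graph of $\tau_\theta$. It is oriented, being a regular level set.

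The pullback of $E$ is an oriented plane bundle on all of $W$. By Stokes' theorem, its Euler class integrates to zero over $\partial W$. But $\tau_\theta$ is homotopic to $\tau$ in $\Omega$, so this integral is $\pm2$ by Step 4. Therefore $n\ge6$. ∎

The proof uses (O1) only for motions without rotation, with $|a|\le3g$ and with arbitrarily small speed. The first two equations of (4) show that the bound is attained.

### 4.3 The heading needs three more states

**Lemma 5.** *If a smooth map $j:X_0\to\mathbb R^d$ embeds every heading circle of $X_0$, then $d\ge3$.*

**Proof.** It suffices to exclude $d=2$. Let $\partial_\psi$ be the vector field on $X_0$ that rotates $\beta$ about $\gamma$. Then $\partial_\psi j/|\partial_\psi j|$ is a continuous map $X_0\to S^1$.

The unit tangent of a smooth simple closed plane curve has degree $\pm1$ [7]. So this map has degree $\pm1$ on a heading circle. But $\pi_1(X_0)=\mathbb Z/2$, so every map $X_0\to S^1$ has degree zero on every loop. ∎

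**Corollary 6.** *For every $\bar v\in(0,\infty]$, a decoupled observer has order at least nine. For finite $\bar v$, the least orders of an observer, an immune observer and a decoupled observer are six, seven and nine, respectively.*

**Proof.** Properties (O1) and (O2) are invariant under diffeomorphisms of $\mathbb R^n$, which are bi-Lipschitz on compact sets. We may therefore use the coordinates of (3), and write $T=(T_1,T_2)$.

Taking $z_2(0)=T_2(x(0))$ in (O1) shows that the $z_1$-subsystem is a tilt observer. By Theorem 4, $\dim z_1\ge6$. Moreover, $T_1$ is constant on heading circles while $T$ is an embedding, so $T_2$ embeds every heading circle. By Lemma 5, $\dim z_2\ge3$.

The second assertion follows by combining this bound with Proposition 3, Theorems 1 and 2, and the observer (4). ∎

The same proof gives the bound nine if only $\hat\gamma$, and not $\hat v$, is required to be a function of $z_1$.

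### 4.4 Input–output decoupling

One might hope to save a state by making $(\hat v,\hat\gamma)$ independent of the magnetometer without splitting the state as in (3). Without a speed bound, this is impossible. The proof uses a rank in the spirit of Hermann and Krener [6], but does not assume that this rank is constant.

**Theorem 7.** *Let $\bar v=\infty$. Consider an observer whose outputs $\hat v(\cdot),\hat\gamma(\cdot)$ do not depend on the signal $\beta_m(\cdot)$, for every initial state and all signals $\omega_m,a_m,v_m$. Its order is at least nine.*

**Proof.** Let $\mathcal O$ be the set of scalar components of the maps $(\hat v,\hat\gamma)\circ\Phi$, where $\Phi$ runs over all finite compositions of the flows $\phi^x_t$, with $x\in X$ and $t\ge0$. Write $z\sim z'$ if $o(z)=o(z')$ for all $o\in\mathcal O$. The flows preserve this relation.

If $x$ and $x'$ lie on the same heading circle, the hypothesis gives $o\circ\phi_t^x=o\circ\phi_t^{x'}$ for all $o\in\mathcal O$. Letting $t\to\infty$ yields

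$$T(x)\sim T(x')\quad\text{for }x,x'\text{ on the same heading circle.} \tag{13}$$

Fix $x_0\in X_0$ and write $\phi_t:=\phi_t^{x_0}$.

*Step 1: the rank.* Let $N(z)$ be the dimension of the span of $\{do(z):o\in\mathcal O\}$. This function is lower semicontinuous. Since $o\circ\phi^x_t\in\mathcal O$ and $d\phi^x_t$ is invertible, $N(\phi^x_t(z))\le N(z)$.

With (10), this gives $N(z)\ge N(T(x))$ for all $z$ and $x$. So $N$ equals its minimum $N_0$ on $T(X)$, and hence on every $\phi_t(T(X))$. As $(\hat v,\hat\gamma)\circ T$ has rank five, $N_0\ge5$.

*Step 2: $n\ge N_0+3$.* Choose $N_0$ functions in $\mathcal O$ with independent differentials at $T(x_0)$. Complete them to a chart on a neighbourhood $U$ by a map $\chi:U\to\mathbb R^{n-N_0}$.

For large $t$, the embedding $\phi_t\circ T$ sends $X_0$ into $U$. By (13), its first $N_0$ coordinates are constant on heading circles. Hence $\chi\circ\phi_t\circ T$ embeds every heading circle of $X_0$, and Lemma 5 gives $n-N_0\ge3$.

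*Step 3: $N_0\ne5$.* Suppose $N_0=5$. Let $\mathcal E$ be the set of points equivalent to some point of $T(X)$. This set is closed. Indeed, if $z_i\to z$ and $z_i\sim T(x_i)$, then the velocities $\hat v(z_i)$ of the $x_i$ converge. A subsequence of $x_i$ therefore tends to some $x\in X$, and $z\sim T(x)$.

We claim that, for each $x\in X$, the point $\phi_t(T(x))$ lies in $\mathcal E$ for all small $t\ge0$. Since $\bar v=\infty$, the manifold $X$ has no boundary. We can therefore choose a small open five-dimensional disc $\Sigma\subset X$ through $x$, transverse to the heading circles. Choose components $o_1,\dots,o_5$ of $(\hat v,\hat\gamma)$ such that the $o_i\circ T$ are coordinates on $\Sigma$ near $x$.

Put $G(s,t):=\phi_t(T(s))$ for $(s,t)\in\Sigma\times\mathbb R$ near $(x,0)$. Then $(o_1\circ G,\dots,o_5\circ G,t)$ are coordinates on a box around $(x,0)$. For $t\ge0$ we have $N(G(s,t))=5$, so at $G(s,t)$ every $do$ is a combination of $do_1,\dots,do_5$.

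In the half $t\ge0$ of the box, every $o\circ G$ is thus independent of the last coordinate. Hence $G(x,t)\sim G(s,0)=T(s)$ for some $s\in\Sigma$, which proves the claim.

For each $x$, the set $\{t\ge0:\phi_t(T(x))\in\mathcal E\}$ is closed and contains $0$. By the claim and the invariance of $\sim$, it contains a right neighbourhood of each of its points. It is therefore $[0,\infty)$.

It follows that $\hat\gamma\big(\phi_t(T(0,\gamma,\beta))\big)$ has norm $g$ for all $t\ge0$. By (13) it does not depend on $\beta$, so it defines a homotopy of maps $\mathcal S\to\mathcal S$. This homotopy starts at the identity and, by (10), reaches a map that is not onto. That contradicts the homotopy invariance of the degree.

Thus $N_0\ge6$, and Step 2 gives $n\ge9$. ∎

This proof does not use the ultimate bound in (O2). The remark after Theorem 2 shows that the decoupling hypothesis cannot be omitted.

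## 5 Conclusion

Among the smooth observers without feedthrough defined in Section 2, the nine-state observer of [13] has the least order compatible with magnetic decoupling. This remains true however small the speed bound, and both parts of its six-plus-three structure are minimal. Under a speed bound, global convergence alone needs no extra state, and immunity to magnetic disturbances needs exactly one.

We have not determined whether (O2) can be dropped from Theorem 4, or whether Theorem 7 extends to a finite speed bound. Hybrid and time-varying observers are not covered, and the noise performance of the two smaller observers remains to be studied.
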